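# A Reflection Argument for the Risk of the Exponential Series Regularized MLE

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Janofsky (2015) bounds the Kullback–Leibler risk of the group-penalized exponential series estimator of a pairwise density. We derive the same rate for the same estimator from one identity. If $q$ is a reflection of the true density $p$ about the shrunken empirical moments, then the penalized likelihood is, up to constants, the sum of the divergences from $p$ and from $q$ and a nonnegative remainder. We write down such a $q$ explicitly. The proof uses no information projection, strong convexity or localization.

The printed theorem is false without two qualifications. Its constant must depend on the maximum degree of the graph, and the number of unpenalized terms needs an upper bound. We give a counterexample for each and prove the theorem with these corrections.

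# 1 Introduction

A smooth density in many variables is hard to estimate unless it has further structure. A pairwise Markov random field supplies such structure, since its log density is a sum of functions on the vertices and edges of a graph $(V,E)$, with $V=\{1,\dots,d\}$:

$$\log p(x)=\text{const}+\sum_{i\in V}f_i(x_i)+\sum_{ij\in E}f_{ij}(x_i,x_j).\tag{1}$$

The exponential series estimator expands each potential in an orthonormal basis, truncates the expansions, and maximizes a likelihood with a group penalty on the pairs. Its risk should scale with the number of true edges, although the graph is unknown.

## 1.1 Previous Work

Barron and Sheu (1991) found the rate $m^{-2r}+m/n$ for univariate series with $m$ terms. Butucea et al. (2016) treat log-additive densities in fixed dimension. Klopp and Noskov (2026) prove an oracle inequality for a group-penalized series constrained to bounded log densities.

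Our subject is the risk consistency theorem of Janofsky (2015, Section 2.5.2), and we know of no later proof of it. The original argument splits the risk at an information projection, expands the log-partition function, applies the decomposability theory of Negahban et al. (2012), and confines the estimator to a ball. It takes the strong convexity constant on that ball from compactness and treats it as independent of the model size. The convex localization argument of van de Geer (2008) likewise needs a curvature bound as input.

We borrow the following ideas.

- Dudík, Phillips and Schapire (2007) bound the risk of regularized maximum entropy by duality. For norm penalties their bounds are linear in the regularization parameter, whereas we need a quadratic bound.
- The density $q$ plays the role of a source element in regularization theory (Burger and Osher, 2004; Bungert et al., 2020).
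- Using centered functions to isolate one potential is the mechanism of interaction screening (Vuffray et al., 2019; Shah et al., 2020).
- Coloring a graph to obtain conditional independence goes back to Besag (1974). We combine it with Hölder's inequality as in Janson (2004).

Our contribution is the use of a reflected density, its explicit construction, and the counterexamples. Section 2 gives the identity and the results. Appendix A proves the theorem, and Appendix B treats the examples.

## 1.2 Notation and Preliminaries

We observe $X^1,\dots,X^n$ independently from a density $p$ of the form (1) on $[0,1]^d$. Both $d$ and $p$ may vary with $n$. We write $\mathrm{KL}(p\mid q)=\int p\log(p/q)$ and $H(q)=-\int q\log q$, and $O_p$ denotes boundedness in probability. The norm $\|\cdot\|$ is Euclidean or $L_2$. The norm $\|\cdot\|_{(r)}$ is the $L_2$ Sobolev norm of integer order $r\ge1$.

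A *block* $a$ is a vertex or an unordered pair of distinct vertices, and $S=V\cup E$. A function of $x_a$ is *centered* if it integrates to zero in each of its variables. The potentials in (1) are taken to be centered. The orthogonal projection $Q$ onto centered functions satisfies $\|Qu\|_\infty\le4\|u\|_\infty$.

Let $\phi_0=1,\phi_1,\phi_2,\dots$ be an orthonormal basis of $L_2[0,1]$. In one or two variables, $\Pi_m$ projects onto the span of the tensor basis elements whose indices are all at most $m$.

Besides textbook inequalities, we use the composition estimate of Moser (1966): on $[0,1]$ or $[0,1]^2$,

$$\|g\|_\infty\le M\quad\Longrightarrow\quad\|e^g\|_{(r)}\le C(r,M)\,(1+\|g\|_{(r)}).\tag{2}$$

# 2 The Exponential Series Regularized MLE

## 2.1 Exponential Series Approximation

Put $m_a=m_1$ for vertices and $m_a=m_2$ for pairs. The sufficient statistic $\Phi$ has components

$$\Phi_i=(\phi_k(x_i))_{1\le k\le m_1},\qquad\Phi_{ij}=(\phi_k(x_i)\phi_l(x_j))_{1\le k,l\le m_2},$$

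over all vertices and all pairs. Let $p_\theta=\exp\{\langle\theta,\Phi\rangle-Z(\theta)\}$ be the corresponding densities. Write $\mu(q)=\int q\Phi$ and $\hat\mu=n^{-1}\sum_t\Phi(X^t)$, and let $w=\hat\mu-\mu(p)$ be the noise. The estimator is $\hat p=p_{\hat\theta}$, where $\hat\theta$ minimizes

$$F(\theta)=Z(\theta)-\langle\theta,\hat\mu\rangle+\lambda\mathcal R(\theta),\qquad\mathcal R(\theta)=\sum_{i<j}\|\theta_{ij}\|.$$

For a function $u$ of $x_a$, write $[u]=\int u\Phi_a$. The truncated true parameter is $\bar\theta_a=[f_a]$ for $a\in S$, and zero otherwise. Put

$$\bar f_a=\Pi_{m_a}f_a,\qquad h_a=f_a-\bar f_a,\qquad h=\sum_{a\in S}h_a,\qquad\bar p=p_{\bar\theta}=\frac{pe^{-h}}{\mathbb E_pe^{-h}}.$$

We measure the approximation error by $\Lambda=\log\mathbb E_pe^{h}+\log\mathbb E_pe^{-h}$.

## 2.2 Duality

**Lemma 2.1 (Reflection).** *Let $q$ be a bounded density, and put*

$$v=\hat\mu-\tfrac12\{\mu(p)+\mu(q)\},\qquad G(\theta)=\lambda\mathcal R(\theta)-\langle v,\theta\rangle.$$

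*Suppose $v_i=0$ for every vertex and $\|v_{ij}\|\le\lambda$ for every pair. Then $\hat\theta$ exists, is unique, and*

$$\mathrm{KL}(p\mid\hat p)\le\mathrm{KL}(p\mid\bar p)+\mathrm{KL}(q\mid\bar p)+2G(\bar\theta)\le2\{\Lambda+\mathrm{KL}(q\mid p)+G(\bar\theta)\}.\tag{3}$$

*Proof.* Expanding the two divergences gives

$$2F(\theta)-H(p)-H(q)=\mathrm{KL}(p\mid p_\theta)+\mathrm{KL}(q\mid p_\theta)+2G(\theta).$$

All three terms on the right are convex and nonnegative. The first is strictly convex and tends to infinity along every ray, because $p>0$ and no nonzero combination of the statistics is constant. Hence there is a unique minimizer, and $F(\hat\theta)\le F(\bar\theta)$ gives the first inequality.

Jensen's inequality gives $\mathbb E_qh\le\mathrm{KL}(q\mid p)+\log\mathbb E_pe^h$. Therefore

$$\mathrm{KL}(q\mid\bar p)=\mathrm{KL}(q\mid p)+\mathbb E_qh+\log\mathbb E_pe^{-h}\le2\,\mathrm{KL}(q\mid p)+\Lambda.$$

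The same bound with $q=p$ gives $\mathrm{KL}(p\mid\bar p)\le\Lambda$. ∎

This lemma is the only step of the proof that involves the estimator. What remains is to find a density near $p$ with suitable moments.

## 2.3 Main Results

### Assumptions

The constants $b,B,\alpha\ge0$ and $r$ do not depend on $n$.

**Assumption 2.2.** The basis satisfies $|\phi_k|\le bk^\alpha$ for $k\ge1$. In one and two variables, $\|u-\Pi_mu\|\le Bm^{-r}\|u\|_{(r)}$.

**Assumption 2.3.** For $a\in S$, $\|f_a\|_{(r)}\le B$ and $\|f_a\|_\infty\le B$.

**Assumption 2.4.** For $a\in S$, $\|\bar f_a\|_\infty\le B$.

The first two express the standing assumptions of the thesis, including its coefficient decay for Sobolev functions. The Legendre basis satisfies Assumption 2.2 with $\alpha=1/2$ (Canuto and Quarteroni, 1982).

Assumption 2.4 replaces the thesis's conditions

$$m_1=\Omega\big(d^{1/(r-\alpha-1/2)}\big),\qquad m_2=\Omega\big(|E|^{1/(r-\alpha-1/2)}\big).\tag{4}$$

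Their only purpose there is to bound $\|h\|_\infty$. That is more than we ask, since $\|h_a\|_\infty\le4\|h\|_\infty$. Assumption 2.4 follows from the other two when $r>1+2\alpha$, and for the Legendre basis when $r\ge2$ (Lemma B.1). In the remaining cases it is a hypothesis.

### Risk Consistency

**Theorem 2.5.** *Let Assumptions 2.2–2.4 hold, and let the graph have maximum degree at most $s$, for any fixed $s$. Let $m_1,m_2\to\infty$ with $m_1^{1+2\alpha}\log(m_1d)=o(n)$. For a constant $C_0\ge5b^2$, take*

$$\lambda=C_0\sqrt{\frac{m_2^{2+4\alpha}\log(m_2d)}{n}}.$$

*Then $\hat\theta$ exists and is unique with probability tending to one, and*

$$\mathrm{KL}(p\mid\hat p)=O_p\!\left(|E|\,m_2^{-2r}+d\,m_1^{-2r}+|E|\,\frac{m_2^{2+4\alpha}\log(m_2d)}{n}+d\,\frac{m_1}{n}\right).\tag{5}$$

The rate (5) is the one stated in the thesis. For a fixed density the degree condition is no restriction. Since $p$ may vary with $n$, the bound is also uniform over all densities that share the constants.

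**Corollary 2.6.** *Use the Legendre basis with $r=2$, $m_1\asymp n^{1/5}$ and $m_2\asymp n^{1/8}$. If Assumption 2.3 holds, the degree is bounded and $d$ grows at most polynomially, then*

$$\mathrm{KL}(p\mid\hat p)=O_p\!\left(\frac{|E|\log(nd)}{n^{1/2}}+\frac d{n^{4/5}}\right).$$

The corresponding corollary of the thesis requires $d=O(n^{1/5})$ and $|E|=O(n^{1/8})$, because of (4).

If a curvature bound is granted, as it is in the original proof, then Lemma 2.1 handles every graph in a few lines.

**Proposition 2.7.** *Suppose $\nabla^2Z\succeq\kappa I$ on the ball of radius $t$ about $\bar\theta$, with $\kappa,t>0$, and suppose $\lambda\ge\max_{i<j}\|w_{ij}\|$. Put $\eta^2=\sum_i\|w_i\|^2+4\lambda^2|E|$. If $\mathrm{KL}(p\mid\bar p)\le\kappa t^2/20$ and $\eta\le\kappa t/20$, then*

$$\mathrm{KL}(p\mid\hat p)\le3\,\mathrm{KL}(p\mid\bar p)+4\eta^2/\kappa.$$

## 2.4 Discussion

The thesis passes from an inequality of this type to (5) by regarding $\kappa$ and $t$ as constants. This fails even for the uniform density and the Legendre basis. Let $g_m$ be $x^m$, centered and scaled to unit norm. Then $g_m\ge-2$ and $g_m\to0$ on $[0,1)$. Its variance under the density proportional to $e^{-tg_m}$ is at most $\int g_m^2e^{-tg_m}$, which tends to zero by bounded convergence. Thus $\kappa\to0$ as $m_1\to\infty$. The construction in Appendix A replaces this step.

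The printed theorem assumes bounded bivariate marginals and (4), and restricts neither the degree nor the size of $m_1$. Both examples below use the Legendre basis with $r=2$ and satisfy those hypotheses.

**Example 2.8 (The constant depends on the degree).** Let $d=\lfloor(\log n)^{1/3}\rfloor$ and

$$p(x)\propto\exp\Big\{-\Big(\sum_i\phi_1(x_i)\Big)^2\Big\},$$

with the tuning of Corollary 2.6. The potentials do not depend on $d$, and all bivariate marginals lie in $[e^{-12},e^{12}]$. The rate in (5) is of order $\lambda^2d^2$, but $\mathbb P\{\mathrm{KL}(p\mid\hat p)\le\lambda^2d^3\}\to0$.

**Example 2.9 (An upper bound on $m_1$ is needed).** Let $d=1$, $p\equiv1$ and $m_1=\lfloor n^\gamma\rfloor$ with $1/2<\gamma<1$. The rate in (5) tends to zero, but $\mathbb P\{\mathrm{KL}(p\mid\hat p)\le1\}\to0$. Theorem 2.5 allows every $0<\gamma<1/2$, so its exponent is sharp for this basis.

# 3 Conclusions

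The risk bound follows from the reflection identity and an explicit perturbation of the conditional densities of $p$. The theorem cannot be proved exactly as printed. With the two corrections, it holds at the stated rate and without the lower bounds (4). We have not determined the best dependence on the degree, or whether Assumption 2.4 can be removed for every basis.

# Appendix A. Proofs for Section 2

Below, $C$ depends only on $b,B,\alpha,r,s$, and $n$ is large. We use two consequences of the degree bound.

First, a set of at most $2s+2$ coordinates meets boundedly many potentials. Its conditional density given the other coordinates therefore lies in $[\beta,1/\beta]$, for a constant $\beta\in(0,1]$. By averaging, so do the marginals $p_i$ and $p_{ij}$. Write $\pi_a$ for the conditional density of $X_a$ given all other coordinates.

Second, greedy coloring splits $S$ into $N=N(s)$ classes, some possibly empty, such that distinct blocks in one class are at graph distance at least four.

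## A.1 Approximation Error

**Lemma A.1.** $\Lambda\le C(d\,m_1^{-2r}+|E|\,m_2^{-2r})$.

*Proof.* Let $a^+$ consist of $a$ and its neighbors. Let $\pi_a^+\le1/\beta$ be the conditional density of $X_a$ given the coordinates outside $a^+$. By (2), as a function of $x_a$,

$$\|\pi_a\|_{(r)}\le C\Big(1+\sum_{ik\in E,\ i\in a,\ k\notin a}\|f_{ik}(\cdot,x_k)\|_{(r)}\Big).$$

Now $\pi_a^+$ is an average of $\pi_a$ over the neighbors, whose conditional density is at most $1/\beta$. Since $\int\|f_{ik}(\cdot,y)\|_{(r)}\,dy\le B$, we get $\|\pi_a^+\|_{(r)}\le C$.

The function $h_a$ is orthogonal to the range of $\Pi_{m_a}$, and $|h_a|\le2B$. Hence

$$\int\pi_a^+e^{\pm Nh_a}\le1+N\,\|\pi_a^+-\Pi_{m_a}\pi_a^+\|\,\|h_a\|+C\|h_a\|^2\le1+Cm_a^{-2r}.$$

Within a class $I$, the sets $a^+$ are disjoint and no edge joins two of them. They are therefore conditionally independent given the remaining coordinates. Hölder's inequality gives

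$$\log\mathbb E_pe^{\pm h}\le\frac1N\sum_I\log\mathbb E_p\prod_{a\in I}e^{\pm Nh_a}\le C\sum_{a\in S}m_a^{-2r}.\qquad∎$$

## A.2 Estimation Error

We move the marginals of $p$ by adding centered functions to its conditional densities.

**Lemma A.2.** *Let $u_a$, $a\in S$, be centered with $\|u_a\|_\infty\le\beta/(2N)$, and put $u_{ij}=0$ for $ij\notin E$. There is a bounded density $q$ such that*

$$\mathrm{KL}(q\mid p)\le\frac{4N}\beta\sum_a\|u_a\|^2,\qquad q_i=p_i+2u_i,\qquad q_{ij}=p_{ij}+2u_{ij}+2\rho_{ij},$$

*where*

$$\rho_{ij}=u_ip_j+p_iu_j+2Nu_iu_j\,\mathbf 1\{i,j\text{ are in the same class}\}.$$

*Proof.* For a set $M$ of blocks, let $p_{-M}$ be the marginal density of the coordinates outside them. For each class $I$ we have $p=p_{-I}\prod_{a\in I}\pi_a$. Define

$$q=\frac1N\sum_Iq^I,\qquad q^I=p_{-I}\prod_{a\in I}(\pi_a+2Nu_a)=\sum_{M\subseteq I}p_{-M}\prod_{a\in M}2Nu_a.$$

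Each $\pi_a+2Nu_a$ is a conditional density. By $\log y\le y-1$, its divergence from $\pi_a$ is at most $4N^2\|u_a\|^2/\beta$. Additivity and convexity of $\mathrm{KL}$ give the first claim.

In the expansion, the term indexed by $M$ vanishes when we integrate out any coordinate of one of its blocks. So only the empty set and the block $i$ contribute to $q_i$. Only the empty set, the single blocks $i$, $j$ and $ij$, and the two vertices $i,j$ together contribute to $q_{ij}$. ∎

Next we represent the noise by uniformly small functions. Fix

$$\epsilon=\frac{\beta^2}{132N},\qquad c=\frac{\beta\epsilon^2}8,\qquad\tau=\sqrt{\frac c{7+12\alpha}}\le\epsilon.$$

Put $\zeta_a=\langle w_a,\Phi_a\rangle$ and $A_a=\sup_x\|\Phi_a(x)\|^2$. Then $A_i\le b^2m_1^{1+2\alpha}$ and $A_{ij}\le b^4m_2^{2+4\alpha}$. Also $b\ge1$, since $\|\phi_1\|=1$.

**Lemma A.3.** *With probability tending to one, both of the following hold.*

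1. *Every coordinate of $w$ whose basis indices are at most $m_2$ has absolute value at most $\lambda/(2m_2)$. In particular, $\|w_{ij}\|\le\lambda/2$ for all pairs.*
2. *For every $a\in S$ with $A_a\log(m_ad)\le\tau^2n$, there is a centered $\xi_a$ with*
$$[\xi_a]=w_a,\qquad\|\xi_a\|_\infty\le5\epsilon,\qquad\|\xi_a-\zeta_a\|\le n^{-1/2}.$$

*Proof.* Part 1 concerns at most $(m_2d)^2$ statistics, each bounded by $b^2m_2^{2\alpha}$. By Hoeffding's inequality, each bound fails with probability at most $2(m_2d)^{-3}$.

For part 2, $\zeta_a(x)$ is the centered average of the variables $\langle\Phi_a(X^t),\Phi_a(x)\rangle$. These are bounded by $A_a$ and have variance at most $A_a/\beta$. Bernstein's inequality gives $\mathbb P(|\zeta_a(x)|>\epsilon)\le2e^{-2cn/A_a}$.

Let $y_a=\zeta_a\mathbf 1\{|\zeta_a|>\epsilon\}$. Since $|\zeta_a|\le2A_a$, Fubini's theorem and Markov's inequality give

$$\mathbb P(\|y_a\|^2>1/n)\le8nA_a^2e^{-2cn/A_a}\le\frac8cA_a^3e^{-cn/A_a}\le\frac8cA_a^3(m_ad)^{-7-12\alpha}\le\frac C{m_ad^2}.$$

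The sum over $a$ tends to zero. When $\|y_a\|\le n^{-1/2}$, let $P$ be the projection onto the span of $\Phi_a$ and take

$$\xi_a=Q(\zeta_a-y_a)+Py_a=\zeta_a-(Q-P)y_a.$$

The first form gives $\|\xi_a\|_\infty\le4\epsilon+\sqrt{A_a/n}\le5\epsilon$. The second gives the other two claims, because $Q-P$ is an orthogonal projection whose range is orthogonal to $\Phi_a$. ∎

**Proof of Theorem 2.5.** We work on the event of Lemma A.3 and choose the functions in Lemma A.2.

*Vertices.* The condition on $m_1$ lets us take $u_i=\xi_i$. Then $2N\|u_i\|_\infty\le1$, and

$$\|\Pi_{m_2}u_i\|\le\frac\lambda{2\sqrt{m_2}}+n^{-1/2}\le\frac\lambda{\sqrt{m_2}}.$$

Each of the three terms of $\rho_{ij}$ is $u_i$ or $u_j$ times a function of the other variable bounded by $1/\beta$. So for every pair,

$$\|\rho_{ij}\|_\infty\le\frac{15\epsilon}\beta,\qquad\|\rho_{ij}\|\le\frac2\beta(\|u_i\|+\|u_j\|),\qquad\|[\rho_{ij}]\|\le\frac{3\lambda}{\beta\sqrt{m_2}}\le\frac\lambda2.$$

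*Edges.* Call an edge *strong* if $\|\bar\theta_{ij}\|\ge B\lambda/\tau$. Since $\|\bar\theta_{ij}\|\le B$, a strong edge can exist only if $\lambda\le\tau$. In that case $A_{ij}\log(m_2d)\le n\lambda^2\le\tau^2n$, so $\xi_{ij}$ is available. Put

$$u_{ij}=\xi_{ij}-Q\rho_{ij}-\lambda\frac{\bar f_{ij}}{\|\bar\theta_{ij}\|}$$

on strong edges, and $u_{ij}=0$ on all other pairs. Every $u_a$ is centered, and

$$\|u_a\|_\infty\le5\epsilon+60\epsilon/\beta+\tau\le\beta/(2N).$$

Let $q$ be the density from Lemma A.2.

*Moments.* The vector $v$ of Lemma 2.1 has $v_i=w_i-[u_i]=0$ and $v_{ij}=w_{ij}-[u_{ij}]-[\rho_{ij}]$. On a strong edge, $v_{ij}=\lambda\bar\theta_{ij}/\|\bar\theta_{ij}\|$. On any other pair, $\|v_{ij}\|\le\lambda/2+\lambda/2$. Thus Lemma 2.1 applies.

*The bound.* Strong edges and non-edges contribute zero to $G(\bar\theta)$. Any other edge contributes at most $2\lambda\|\bar\theta_{ij}\|$, so

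$$G(\bar\theta)\le(2B/\tau)\,\lambda^2|E|.$$

Also $\|u_i\|\le\|w_i\|+n^{-1/2}$ and $\|u_{ij}\|\le2\lambda+\|\rho_{ij}\|$. Each vertex lies in at most $s$ edges, so

$$\mathrm{KL}(q\mid p)\le C\Big(\lambda^2|E|+\frac dn+\sum_i\|w_i\|^2\Big).$$

Finally, $\mathbb E\sum_i\|w_i\|^2\le dm_1/(\beta n)$. Substituting these bounds and Lemma A.1 into (3) proves (5). ∎

**Proof of Proposition 2.7.** Put $v_i=0$. Put $v_{ij}=\lambda\bar\theta_{ij}/\|\bar\theta_{ij}\|$ if $\bar\theta_{ij}\ne0$, and $v_{ij}=w_{ij}$ otherwise. Then $G(\bar\theta)=0$ and $\|w-v\|\le\eta$.

Let $D(\delta)=\mathrm{KL}(p\mid p_{\bar\theta+\delta})$. For $\|\delta\|\le t$, strong convexity and $D(\delta/2)\ge0$ give $D(\delta)+D(0)\ge\kappa\|\delta\|^2/4$. Hence

$$\Psi(\delta):=D(\delta)-D(0)-2\langle w-v,\delta\rangle\ge\tfrac\kappa4\|\delta\|^2-2\eta\|\delta\|-2D(0).$$

This is positive when $\|\delta\|=t$, while $\Psi(0)=0$. So $\Psi$ has an interior minimizer $\delta$. The density $q=p_{\bar\theta+\delta}$ then satisfies $\mu(q)=\mu(p)+2(w-v)$ and

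$$\mathrm{KL}(q\mid\bar p)=-\Psi(\delta)\le2D(0)+4\eta^2/\kappa.$$

Apply the first inequality of (3). ∎

# Appendix B. Bases and Examples

The proof of Theorem 2.5 does not use this appendix.

**Lemma B.1.** *Assumptions 2.2 and 2.3 imply Assumption 2.4, with a larger $B$, if $r>1+2\alpha$, or if the basis is Legendre and $r\ge2$.*

*Proof.* Cauchy–Schwarz gives $\|\Pi_{2m}f_a-\Pi_mf_a\|_\infty\le Cm^{1+2\alpha-r}$. In the first case, sum this over $m,2m,4m,\dots$.

In the second case, work on $[-1,1]$ with the classical Legendre polynomials, which satisfy $|L_k|\le1$. Write $u'=\sum c_kL_k$, so that $|c_k|\le\sqrt{k+1/2}\,\|u'\|$. The identity $\int_{-1}^xL_k=(L_{k+1}-L_{k-1})/(2k+1)$, for $k\ge1$, gives

$$\Pi_mu(x)=u(-1)+\int_{-1}^x\Pi_{m-1}u'-\frac{c_mL_{m-1}(x)}{2m+1}-\frac{c_{m+1}L_m(x)}{2m+3}.$$

Thus $\|\Pi_mu\|_\infty^2\le C(\|u\|^2+\|u'\|^2)$. In two variables, applying this to each variable in turn gives

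$$\|\Pi_mu\|_\infty^2\le C\big(\|u\|^2+\|\partial_1u\|^2+\|\partial_2u\|^2+\|\partial_1\partial_2u\|^2\big).\qquad∎$$

For the examples, write $K=\mathrm{KL}(p\mid\hat p)$ and $g=\log(\hat p/p)$. Since $K=\mathbb E_p(e^g-1-g)$ and $e^y-1-y\ge y^2/(2+|y|)$,

$$\|g\|^2\le(2+\|g\|_\infty)\,K/\min p.\tag{6}$$

**Proof of Example 2.8.** The marginal $p_{ij}$ is proportional to $\psi(\phi_1(x_i)+\phi_1(x_j))$. Here $\psi(y)=\mathbb Ee^{-(y+U)^2}$, and $U$ is a sum of $d-2$ independent uniform variables on $[-\sqrt3,\sqrt3]$. Symmetry and log-concavity give $e^{-y^2}\psi(0)\le\psi(y)\le\psi(0)$. Since $y^2\le12$ in the relevant range, the bounds on the marginals follow.

Let $T=(\sum_i\phi_1(x_i))^2\le3d^2$. Then $\min p\ge e^{-3d^2}=n^{-o(1)}$. Under $p$, the law of $\sum_i\phi_1(X_i)$ is $N(0,1/2)$ reweighted by a function that is nonincreasing in $|y|$. Hence $\mathbb E_pT^2\le3/4$.

Suppose $K\le\lambda^2d^3=n^{-1/2+o(1)}$. The density $p$ lies in the model, so $\|g\|_\infty\le Cdn^{1/4}\|g\|$. Then (6) gives $\|\hat\theta-\bar\theta\|\le\|g\|=o(1)$. The only nonzero entry of $\bar\theta_{ij}$ is $\bar\theta_{ij}^{11}=-2$, so the stationarity equations give

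$$\mathbb E_{\hat p}T-\frac1n\sum_tT(X^t)=-2\lambda\sum_{i<j}\frac{\hat\theta_{ij}^{11}}{\|\hat\theta_{ij}\|}\ge\lambda\binom d2.$$

On the other hand, $\int(\sqrt{\hat p}-\sqrt p)^2\le K$. By Cauchy–Schwarz,

$$\mathbb E_{\hat p}T-\mathbb E_pT=\int(\sqrt{\hat p}-\sqrt p)^2T+2\int(\sqrt{\hat p}-\sqrt p)\sqrt p\,T\le3d^2K+2\sqrt K=o(\lambda d^2).$$

Together these force the sample mean of $T$ to deviate from $\mathbb E_pT$ by more than $\lambda$. That has probability at most $1/(n\lambda^2)\to0$. ∎

**Proof of Example 2.9.** Write $m=m_1$ and suppose $K\le1$. From (6) and $\|g\|_\infty\le(m+1)\|g\|$ we get $\|g\|_\infty\le3(m+1)^2$. Markov's polynomial inequality then gives $\|g'\|_\infty\le2m^2\|g\|_\infty\le n^4$.

Let $Y'<Y$ be the two largest observations. With probability tending to one, $Y-Y'\ge1/(n\log n)$. Let $T$ be the Chebyshev polynomial of degree $k=\lfloor m/2\rfloor-1$ for the interval $[0,Y']$. Then $|T|\le1$ on that interval, and

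$$T(Y)\ge\tfrac12\big(1+2\sqrt{Y-Y'}\big)^k,$$

which grows faster than any power of $n$.

The density $\hat p$ matches the sample moments up to degree $m$. So the probability density $\nu\propto T^2\hat p$ satisfies

$$\int(x-Y)^2\nu=\frac{\sum_t(X^t-Y)^2T(X^t)^2}{\sum_tT(X^t)^2}\le\frac n{T(Y)^2}.$$

All zeros of $T$ lie in $[0,Y']$. Hence on $J=[0,1]\cap[Y-n^{-4},Y+n^{-4}]$ we have $|(\log\nu)'|\le n^4+4kn\log n\le2n^4$. Thus $\nu$ varies by a factor of at most $e^4$ on $J$, while $(x-Y)^2\ge n^{-8}$ outside $J$. It follows that $\int(x-Y)^2\nu$ is at least a constant multiple of $n^{-8}$, which is a contradiction for large $n$. ∎

# References

- Barron, A. R. and Sheu, C.-H. (1991). Approximation of density functions by sequences of exponential families. *Ann. Statist.* 19.
- Besag, J. (1974). Spatial interaction and the statistical analysis of lattice systems. *J. Roy. Statist. Soc. B* 36.
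- Bungert, L., Burger, M., Korolev, Y. and Schönlieb, C.-B. (2020). Variational regularisation for inverse problems with imperfect forward operators and general noise models. arXiv:2005.14131.
- Burger, M. and Osher, S. (2004). Convergence rates of convex variational regularization. *Inverse Problems* 20.
- Butucea, C., Delmas, J.-F., Dutfoy, A. and Fischer, R. (2016). Fast adaptive estimation of log-additive exponential models in Kullback–Leibler divergence. arXiv:1604.06304.
- Canuto, C. and Quarteroni, A. (1982). Approximation results for orthogonal polynomials in Sobolev spaces. *Math. Comp.* 38.
- Dudík, M., Phillips, S. J. and Schapire, R. E. (2007). Maximum entropy density estimation with generalized regularization and an application to species distribution modeling. *J. Mach. Learn. Res.* 8.
- Janofsky, E. (2015). *Exponential Series Approaches for Nonparametric Graphical Models.* PhD thesis, University of Chicago. arXiv:1506.03537.
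- Janson, S. (2004). Large deviations for sums of partly dependent random variables. *Random Structures Algorithms* 24.
- Klopp, O. and Noskov, F. (2026). Density estimation on compact manifolds under intrinsic spectral block variation. arXiv:2608.12637.
- Moser, J. (1966). A rapidly convergent iteration method and non-linear partial differential equations I. *Ann. Scuola Norm. Sup. Pisa* 20.
- Negahban, S., Ravikumar, P., Wainwright, M. J. and Yu, B. (2012). A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. *Statist. Sci.* 27.
- Shah, A., Shah, D. and Wornell, G. W. (2020). On learning continuous pairwise Markov random fields. arXiv:2010.15031.
- van de Geer, S. (2008). High-dimensional generalized linear models and the lasso. *Ann. Statist.* 36.
- Vuffray, M., Misra, S. and Lokhov, A. Y. (2019). Efficient learning of discrete graphical models. arXiv:1902.00600.
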